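# Sparse Adversarial Linear Bandits with Fixed Support: A Short Proof via Reciprocal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit adversarial linear bandits on the hypercube when every loss vector is supported on the same unknown set of at most $s$ coordinates. Jang, Tran and Cesa-Bianchi (2026) proved that regret $O(s\sqrt T\log T)$ is attainable without knowing $s$, even against an adaptive adversary. We give an elementary proof of the stronger bound $s\sqrt{8T}$, valid for every dimension and horizon. Each coordinate keeps two weights whose product is one, and the analysis computes the expected change of one of them. It needs no support identification, loss estimator, concentration inequality or earlier regret bound. Separately, we give short proofs for the two original algorithms of Jang et al., on the hypercube and on the Euclidean ball.

## 1 INTRODUCTION

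In an adversarial linear bandit, a learner repeatedly picks an action in $\mathbb R^d$ and sees only its inner product with a hidden loss vector. On the hypercube, the minimax regret over $T$ rounds is of order $d\sqrt T$ (Dani et al., 2007; Bubeck et al., 2012). When few features matter, one would like to pay for those features alone.

Jang et al. (2026) showed that this is possible if the relevant features stay the same throughout the game. Their main theorem (Theorem 2.2 there) gives regret $O(s\sqrt T\log T)$ for a learner that knows neither the support nor its size. The learner tests each coordinate for relevance and runs mirror descent on those that pass. The analysis must then account for the tests, for the rounds before each test succeeds, and for a potential that changes over time.

Earlier work offers a shorter route. Zimmert et al. (2019) and Maiti et al. (2025) run a separate bandit algorithm on each coordinate and add up the regrets. Summing over the support alone turns their argument into an $O(s\sqrt T)$ bound. This leaves the real work to a regret theorem for two-armed bandits, which prompts the question:

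*Is there a direct proof that is simpler than the two-armed analysis this reduction relies on?*

**Main contributions.**

- We prove the bound $s\sqrt{8T}$ on the hypercube for a sparsity-agnostic rule with a rational update (Theorem 2.1). Section 2.1 contains the entire proof, which uses no outside result.
- Jang et al. state their theorem for a particular algorithm, `MiDeSiCoE`. We therefore also give a short proof for that algorithm, with $\log T$ improved to $\sqrt{\log T}$ (Theorem 2.2).
- We reprove their companion bound for `OSMDSE` on the Euclidean ball, without the condition $T\ge sd^2$ (Theorem 2.3).

The three proofs are independent of one another.

**Technical challenges.** The two signs of a coordinate are played with different probabilities, so their observed losses cannot be compared directly. The usual remedy is to build importance-weighted estimates, prove a full-information bound for them, and control their second moments. We instead choose the weights so that the two sampling probabilities balance in the expected change of a single weight. That change is then $-\eta$ times the coordinate's instantaneous regret, plus at most $2\eta^2$, where $\eta$ is the learning rate.

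**Notations.** We write $[d]=\{1,\dots,d\}$, $e_i$ for the $i$-th basis vector, $\mathbb I$ for an indicator, and $\mathcal B_p$ for the unit $l_p$-ball of $\mathbb R^d$. The expectation $\mathbb E_t$ conditions on the first $t-1$ rounds and on the loss vector of round $t$.

**Related Work.** Table 1 lists what each proof on the hypercube needs when written out in full. Appendix A identifies the ideas we borrow.

| Proof | Ingredients | Regret |
|---|---|---|
| Jang et al. (2026) | Support tests, concentration, inverse-covariance estimator, mirror descent with a changing potential | $O(s\sqrt T\log T)$ |
| Coordinatewise reduction with Exp3 (Auer et al., 2002) | Independent coordinates, importance-weighted estimator and its two moments, upper and lower bounds on a log-partition function | $O(s\sqrt T)$ |
| Section 2.1 | Independent coordinates, expected change of one weight | $s\sqrt{8T}$ |

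Table 1: Proofs of the sparse regret bound on the hypercube.

## 2 SPARSE ADVERSARIAL LINEAR BANDITS WITH AN UNKNOWN FIXED SUPPORT

In round $t\in[T]$, the adversary picks $\ell_t\in\mathcal L$, possibly depending on earlier rounds. The learner draws $A_t\in\mathcal A$ and observes $\langle\ell_t,A_t\rangle$. The regret is

$$\mathrm{Reg}_T=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle \ell_t,A_t-a\rangle .$$

For a loss sequence fixed in advance, this is the definition of Jang et al. (2026). For an adaptive adversary, it is the quantity bounded in their Appendix C.

**Assumption 1.** A set $S\subseteq[d]$ of size at most $s$ is fixed before the game, and every $\ell_t$ vanishes outside $S$.

### 2.1 Reciprocal Weights on the Hypercube

Algorithm 1 gives each sign of each coordinate a positive weight. After each round it raises the weight of the sign that was not played, and it keeps the product of the two weights equal to one.

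> **Algorithm 1** Reciprocal Weights
>
> **Input:** learning rate $\eta>0$.
>
> **Initialize:** $w_i(+1)=w_i(-1)=1$ for all $i\in[d]$.
>
> **For** $t=1,\dots,T$:
>
> 1. Independently for each $i$, draw $A_{t,i}\in\{-1,+1\}$ with probabilities proportional to $w_i(\cdot)$.
> 2. Play $A_t$ and set $y_t=\eta\,(1+\langle\ell_t,A_t\rangle)$.
> 3. For each $i$, with $b=-A_{t,i}$, set $w_i(b)\leftarrow w_i(b)+y_t\,w_i(b)^2$ and then $w_i(-b)\leftarrow 1/w_i(b)$.

**Theorem 2.1** (Regret upper bound of Reciprocal Weights). *Let $\mathcal A=\mathcal B_\infty$ and $\mathcal L=\mathcal B_1$. Under Assumption 1, for all $d,T\ge1$ and every adaptive adversary, Algorithm 1 with $\eta=1/\sqrt{2T}$ satisfies*

$$\mathrm{Reg}_T\le s\sqrt{8T}.$$

**Remark 1.** The algorithm uses neither $S$ nor $s$, and it takes $O(d)$ arithmetic operations per round. For large $T$, the order $s\sqrt T$ is optimal even when $S$ is known (Dani et al., 2007).

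**Proof of Theorem 2.1.** By linearity, it suffices to compete with a vertex $a\in\{-1,1\}^d$. Fix $i\in S$, and let $v_t>0$ be the weight $w_i(-a_i)$ at the start of round $t$. The other weight is $1/v_t$, so the sign $-a_i$ is played with probability $q_t=v_t^2/(1+v_t^2)$. Hence

$$(1-q_t)\,v_t^2=q_t\qquad\text{and}\qquad q_t/v_t\le 1/2. \tag{1}$$

By step 3,

$$v_{t+1}=\begin{cases} v_t+y_tv_t^2 & \text{if } A_{t,i}=a_i,\\[6pt] \left(\dfrac1{v_t}+\dfrac{y_t}{v_t^2}\right)^{-1}=v_t-y_t+\dfrac{y_t^2}{v_t+y_t} & \text{if } A_{t,i}=-a_i.\end{cases} \tag{2}$$

We have $0\le y_t\le2\eta$, so in particular each $v_t$ is a bounded random variable. Averaging (2) and using (1),

$$\begin{aligned}
\mathbb E_t[v_{t+1}]-v_t
&\le q_t\Big(\mathbb E_t[y_t\mid A_{t,i}=a_i]-\mathbb E_t[y_t\mid A_{t,i}=-a_i]\Big)+2\eta^2\\
&=2\eta\,q_t\,a_i\ell_{t,i}+2\eta^2\\
&=-\eta\,\mathbb E_t\big[\ell_{t,i}(A_{t,i}-a_i)\big]+2\eta^2 .
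\end{aligned} \tag{3}$$

The second line holds because the other coordinates are drawn independently of $A_{t,i}$, so they contribute equally to both conditional means. The third uses $\mathbb E_t[A_{t,i}-a_i]=-2q_ta_i$.

Take expectations and sum over $t$. Since $v_1=1$ and $v_{T+1}>0$,

$$\mathbb E\sum_{t=1}^T\ell_{t,i}(A_{t,i}-a_i)\le\frac1\eta+2\eta T=\sqrt{8T}.$$

Coordinates outside $S$ have zero loss, so summing over $i\in S$ proves the theorem. $\square$

**Technical novelties.** The weight stored by the algorithm is itself the potential. The first identity in (1) gives both observed losses the same coefficient $q_t$, which does the job of importance weighting. The second bounds the only error term. Positivity of the weight replaces the usual comparison between the potential and the best action.

**Remark 2.** Jang et al. (2026, Remark 1) caution against independent coordinatewise learners, because the other coordinates add noise with nonzero mean. As (3) shows, this mean is the same for both signs and cancels.

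### 2.2 Mirror Descent with Support Tests on the Hypercube

We next treat `MiDeSiCoE` itself. Let $\eta=1/\sqrt T$, $S_1=\varnothing$ and $\hat L_t=\sum_{\tau\le t}\hat\ell_\tau$. In round $t$, set

$$x_{t,i}=\tanh(-\eta\hat L_{t-1,i})\,\mathbb I\{i\in S_t\},\qquad \gamma_t=\min\Big\{1,\sqrt{(|S_t|+1)/T}\Big\}.$$

With probability $\gamma_t$, the action $A_t$ is a uniformly random vertex. Otherwise its coordinates are independent signs with means $x_{t,i}$. With $P_t=\mathbb E_t[A_tA_t^\top]$, the updates are

$$\hat\ell_t=P_t^{-1}A_t\langle\ell_t,A_t\rangle,\qquad S_{t+1}=S_t\cup\Big\{i:|\hat L_{t,i}|>4\sqrt{t\log(T(t+1))}\Big\}.$$

We take $\gamma_t$ from the statement of the original theorem, capped at one. We take the mixture from its proof, since the printed pseudocode interchanges the two sampling branches.

**Theorem 2.2** (Regret upper bound of `MiDeSiCoE`). *In the setting of Theorem 2.1, `MiDeSiCoE` satisfies*

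$$\mathrm{Reg}_T\le4s\sqrt T\,\big(1+\sqrt{2\log T}\big)+\sqrt{T\,(s+1+dT^{-8})}.$$

*For $s\ge1$, $T\ge2$ and $d\le T^8$, this is $O(s\sqrt{T\log T})$.*

**Remark 3.** The original proof assumes $T\gg d$ when bounding its variance term, so Theorem 2.2 covers that regime. For this algorithm some restriction on $d$ is necessary (Appendix B.2). Algorithm 1 needs none.

**Proof sketch of Theorem 2.2.** We again work on one coordinate. Until it enters $S_t$, its cumulative estimate is small by the definition of the test. We can therefore start the $\log\cosh$ potential at the entry time, and no confidence interval is needed on $S$. The full proof is in Appendix B.1.

### 2.3 Mirror Descent with Selective Exploration on the Euclidean Ball

Here $\|\cdot\|$ is the Euclidean norm, $s\ge1$, $\gamma=1/\sqrt T$ and $\eta=1/(4\sqrt{sT})$. The projected mirror step of `OSMDSE` can be written as

$$u_t=-\eta\sum_{\tau\le t}\hat\ell_\tau,\qquad x_t=c(\|u_{t-1}\|)\,u_{t-1},\qquad c(r)=\min\Big\{\frac1{1+r},\frac{1-\gamma}r\Big\},$$

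with $c(0)=1$. Let $S_1=\varnothing$, and let $\rho_t$ be the distribution on $[d]$ with mass proportional to $d$ on $S_t$ and to $1$ elsewhere.

With probability $\|x_t\|$, the learner plays $x_t/\|x_t\|$ and sets $\hat\ell_t=0$. Otherwise it draws $I\sim\rho_t$, plays $\pm e_I$ with a fair sign, and sets

$$\hat\ell_t=\frac{\ell_{t,I}\,e_I}{\rho_t(I)(1-\|x_t\|)}.$$

In the latter case, $I$ is added to the identified set if $\ell_{t,I}\ne0$.

**Theorem 2.3** (Regret upper bound of `OSMDSE`). *Let $\mathcal A=\mathcal L=\mathcal B_2$ and $T\ge2$. Under Assumption 1, `OSMDSE` satisfies*

$$\mathrm{Reg}_T\le4\sqrt{sT}\log T+\tfrac12s^{2.5}d^2 .$$

**Proof sketch of Theorem 2.3.** The potential is concave in $\|u\|^2$, so a tangent line bounds its increment for steps of any size. The variance from unidentified coordinates is charged to the growth of $S_t$, which is at most $s$ in total. The full proof is in Appendix C.

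## 3 CONCLUSIONS

On the hypercube, the optimal regret under a fixed sparse support follows from the expected change of one positive weight per coordinate. The learner never has to identify the support.

This argument relies on the product structure of the action set. On the Euclidean ball, our proof still uses identification and keeps an additive term that depends on $d$. We have not treated other $l_p$-balls or the stochastic results of Jang et al. (2026).

## A Related Works

**Coordinatewise learners.** Zimmert et al. (2019, Section 6) run a two-armed Tsallis-INF learner on each coordinate of the hypercube, feeding all of them the total loss. Maiti et al. (2025, Appendix F.3) do the same with Exp3-IX for multi-task bandits. The independent sampling in Algorithm 1 and the cancellation of the other coordinates come from this reduction. The rate $O(s\sqrt T)$ is an easy consequence of it. Our contribution in Section 2.1 is the reciprocal update and its analysis, which we have not seen elsewhere.

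**Bandits without importance weighting.** The closest precedent for that analysis is Zimmert and Marinov (2024). Their LB-Prod works directly with observed losses and is analyzed through the expected change of a log-barrier divergence, at the cost of a logarithmic factor. Their TS-Prod removes this factor using biased losses and a lower bound on the sampling probabilities. Algorithm 1 needs neither device.

If $p$ is the probability of the comparator's sign, our potential equals $\sqrt{(1-p)/p}$. This function is known as the boosting loss in probability estimation (Buja et al., 2005). It has the same $p^{-1/2}$ growth as the divergence behind INF and Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021).

**Mirror descent for linear bandits.** The algorithms in Sections 2.2 and 2.3 are due to Jang et al. (2026). Their potentials, and the argument for inequality (5) below, come from Bubeck et al. (2012). Concavity of a radial potential in the squared norm appears, in differential form, in McMahan and Orabona (2014). The variance bound in Appendix C is Lemma 2.5 of Jang et al., which we reprove without stopping times.

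## B Proof of Subsection 2.2

### B.1 Proof of Theorem 2.2

**The estimator.** The sampling rule gives

$$P_t=(1-\gamma_t)x_tx_t^\top+D_t,\qquad D_t=\mathrm{diag}\big(1-(1-\gamma_t)x_{t,i}^2\big)\succeq\gamma_tI .$$

Since $|\langle\ell_t,A_t\rangle|\le1$, we have $\mathbb E_t[\hat\ell_t\hat\ell_t^\top]\preceq P_t^{-1}\preceq D_t^{-1}$. Therefore

$$\mathbb E_t[\hat\ell_t]=\ell_t,\qquad(1-x_{t,i}^2)\,\mathbb E_t[\hat\ell_{t,i}^2]\le1. \tag{4}$$

The matrix $P_t$ agrees with the identity outside its $S_t\times S_t$ block. Hence $|\hat\ell_{t,i}|\le1$ for $i\notin S_t$, and $|\hat\ell_{t,i}|\le\sqrt{|S_t|}/\gamma_t$ for $i\in S_t$. The latter is at most $\sqrt T$ unless $\gamma_t=1$, in which case $P_t=I$. In all cases $|\eta\hat\ell_{t,i}|\le1$.

**One coordinate.** Let $\phi=\log\cosh$, so that $|u|-\log2\le\phi(u)\le|u|$. Let $\sigma$ be a random sign with mean $x=\tanh u$, and let $|g|\le1$. Using $e^z\le1+z+2z^2$ for $|z|\le2$,

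$$\phi(u-g)-\phi(u)=-xg+\log\mathbb E\,e^{-g(\sigma-x)}\le-xg+2(1-x^2)g^2. \tag{5}$$

Fix $a\in\mathcal B_\infty$ and $i\in S$, and let $\tau$ be the last round in $[T]$ with $i\notin S_\tau$. The coordinate did not pass the test before round $\tau$, and $|\hat\ell_{\tau,i}|\le1$. Thus

$$|\hat L_{\tau,i}|\le B:=4\sqrt{2T\log T}+1 .$$

Sum (5) over $t>\tau$, with $u=-\eta\hat L_{t-1,i}$ and $g=\eta\hat\ell_{t,i}$. As $x_{t,i}=0$ for $t\le\tau$, on every sample path

$$-\eta a_i\hat L_{T,i}-\log2\le\phi(-\eta\hat L_{T,i})\le\eta B-\eta\sum_{t=1}^Tx_{t,i}\hat\ell_{t,i}+2\eta^2\sum_{t=1}^T(1-x_{t,i}^2)\hat\ell_{t,i}^2 .$$

Rearrange, take expectations and apply (4):

$$\mathbb E\sum_{t=1}^T\ell_{t,i}(x_{t,i}-a_i)\le B+\frac{\log2}\eta+2\eta T\le4\sqrt T\big(1+\sqrt{2\log T}\big). \tag{6}$$

**The cost of exploration.** Since $\mathbb E_t[A_t]=(1-\gamma_t)x_t$, playing $A_t$ in place of $x_t$ costs at most

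$$\mathbb E\sum_{t=1}^T\gamma_t\le\sqrt{T(\mathbb E|S_T|+1)}. \tag{7}$$

Azuma's inequality (Azuma, 1967) states that a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|M_t|>\lambda)\le2e^{-\lambda^2/(2t)}$ for $\lambda>0$. For $i\notin S$, apply it to the martingale with increments $\hat\ell_{t,i}\,\mathbb I\{i\notin S_t\}$. This gives

$$\mathbb P(i\in S_T)\le\sum_{t\ge1}2\,(T(t+1))^{-8}\le T^{-8}.$$

So $\mathbb E|S_T|\le s+dT^{-8}$. Summing (6) over $i\in S$ and adding (7) proves the theorem. $\square$

### B.2 Additional Explanation about Remark 3

Fix a large $T$, take $\ell_t=e_1$ for all $t$, and choose an integer $t_0=O(\log T)$ with $t_0>16\log(T(t_0+1))$. For $j\ne1$, the estimates $\hat\ell_{t,j}=A_{t,j}A_{t,1}$ are independent fair signs until $j$ is admitted. Extend each sequence by fresh fair signs after admission.

Every $j$ whose first $t_0$ signs are positive belongs to $S_{t_0+1}$. These events are independent and have probability $2^{-t_0}$. As $d\to\infty$, it follows that $|S_{t_0+1}|\ge T$ with probability tending to one. On this event `MiDeSiCoE` plays uniformly after round $t_0$, so its regret is at least $T-t_0-o(1)$.

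## C Proof of Subsection 2.3

**The potential.** Define $h(r)=\int_0^rz\,c(z)\,dz$. Since $z\,c(z)=1-\gamma-\max\{\frac1{1+z}-\gamma,0\}$,

$$h(r)\ge(1-\gamma)r-\int_0^{1/\gamma-1}\frac{dz}{1+z}=(1-\gamma)r-\log(1/\gamma). \tag{8}$$

The function $z\mapsto h(\sqrt z)$ has the nonincreasing derivative $c(\sqrt z)/2$, so it lies below its tangent at $z=\|u_{t-1}\|^2$. Also, $c(\|u_{t-1}\|)\le1/(1+\|u_{t-1}\|)\le1-\|x_t\|$. Together these give

$$h(\|u_t\|)-h(\|u_{t-1}\|)\le-\eta\langle x_t,\hat\ell_t\rangle+\frac{\eta^2}2(1-\|x_t\|)\|\hat\ell_t\|^2 .$$

Sum over $t$, and apply (8) with $\|u_T\|\ge\langle a,u_T\rangle$ for a fixed $a\in\mathcal B_2$. The sampling rule gives

$$\mathbb E_t[A_t]=x_t,\qquad\mathbb E_t[\hat\ell_t]=\ell_t,\qquad(1-\|x_t\|)\,\mathbb E_t\|\hat\ell_t\|^2=\sum_{i\in S}\frac{\ell_{t,i}^2}{\rho_t(i)}.$$

Replacing the comparator $(1-\gamma)a$ by $a$ costs at most $\gamma T$. Hence

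$$\mathrm{Reg}_T\le\gamma T+\frac{\log(1/\gamma)}\eta+\frac\eta2V,\qquad V:=\mathbb E\sum_{t=1}^T\sum_{i\in S}\frac{\ell_{t,i}^2}{\rho_t(i)}. \tag{9}$$

**The variance.** Since $S_t\subseteq S$, the normalizing constant of $\rho_t$ is at most $2sd$. Thus $\rho_t(i)\ge1/(2s)$ on $S_t$, and these coordinates contribute at most $2sT$ to $V$.

A coordinate $i\notin S_t$ with $\ell_{t,i}\ne0$ is added in round $t$ with conditional probability $\pi_{t,i}=(1-\|x_t\|)\rho_t(i)\ge\gamma\rho_t(i)$. Therefore

$$\frac{\ell_{t,i}^2}{\rho_t(i)}\le\frac{\pi_{t,i}}{\gamma\rho_t(i)^2}\le4s^2d^2\sqrt T\,\pi_{t,i}.$$

The expected sum of these probabilities over $t$ and $i$ is $\mathbb E|S_{T+1}|\le s$. So $V\le2sT+4s^3d^2\sqrt T$.

**Putting things together.** Substituting into (9),

$$\mathrm{Reg}_T\le\sqrt T+2\sqrt{sT}\log T+\tfrac14\sqrt{sT}+\tfrac12s^{2.5}d^2 .$$

Theorem 2.3 follows because $5/4\le2\log T$ for $T\ge2$. $\square$
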